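# What Does a Sample Cost in Stochastic Subgradients? A Proximal Point Viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund, Ma and Zhang showed that stochastic gradient Langevin dynamics samples a posterior with a convex, $G$-Lipschitz negative log-likelihood and a strongly log-concave prior at a dimension-free cost. That cost is quadratic in $G$, as in nonsmooth optimization, where acceleration is impossible. We show that sampling can be accelerated without smoothness, strong convexity, exact gradients or a warm start. From Wasserstein distance $R$, our algorithm reaches KL divergence $\epsilon$ with
$$\widetilde O\big(GR/\sqrt\epsilon+\sigma^2R^2/\epsilon\big)$$
stochastic subgradients in every dimension. Here $\sigma^2$ bounds the largest eigenvalue of the noise covariance, rather than its trace. Both terms are optimal up to logarithms whenever $\sigma\ge32\epsilon/R$. The algorithm also gives improved rates for nonsmooth, weakly convex potentials under a log-Sobolev inequality.

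## 1 Introduction

Sampling from $p_*\propto e^{-f-g}$ amounts to minimizing the KL divergence over probability measures. Freund, Ma and Zhang [1] treat this as composite optimization: they integrate the prior potential $g$ exactly and take stochastic subgradient steps on $f$. For convex $G$-Lipschitz $f$ and $m$-strongly convex $g$, they need $O(G^2/(m\epsilon))$ steps in any dimension. They ask whether dimension independence is compatible with acceleration.

For nonsmooth $f$, optimization suggests that it is not, because there the factor $G^2$ is necessary even with exact subgradients [2]. Later samplers improved the dependence on $\epsilon$ and kept this factor. Their guarantees all amount to paying $G^2\eta$ queries for a Wasserstein descent step of size $\eta$. This leads to the question:

> *How many stochastic subgradients does a Wasserstein proximal step of size $\eta$ require?*

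We show that $\widetilde O(1+G\sqrt\eta+\sigma^2\eta)$ suffice, where $\sigma^2$ bounds the noise variance in any single direction. The table lists the resulting query counts, without logarithms.

| Target | Previous bound | This paper |
|---|---|---|
| Log-concave, initial distance $R$ | $G^2R^2/\epsilon$ | $GR/\sqrt\epsilon+\sigma^2R^2/\epsilon$ |
| Log-Sobolev constant $C$, $\rho$-weakly convex $f$ | $G^2C$ | $G\sqrt{C(1+\rho C)}+(\sigma^2+\rho)C$ |
| Convex $f$, $m$-strongly convex $g$ | $G^2/m$ | $G/\sqrt m+\sigma^2/m$ |

Unless the noise is very small, the first and third rows are optimal, already for Gaussian targets. Thus the total size of a stochastic subgradient enters only linearly. The quadratic cost is paid only for the noise in the worst direction.

## 2 Preliminaries

### 2.1 Problem Class

The target $p_*\propto e^{-f-g}$ is a probability measure on $\mathbb R^d$. The temperature is absorbed into $f$ and $g$.

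**Assumption on function $g$**

- **A0.** The function $g$ is convex, $\nabla g$ is Lipschitz, and the equation $\ddot x=-\nabla g(x)$ can be integrated exactly.

For flat and Gaussian priors this flow is explicit. The Lipschitz constant of $\nabla g$ enters no bound. An $\ell_1$ term can therefore be smoothed as finely as desired without additional queries.

**Assumptions on function $f$.** A query at $x$ returns $F(x,z)$, where $F$ is measurable and $z$ is a fresh sample. Write $\nabla f(x)=\mathbb E_zF(x,z)$.

- **A1.** For some $\rho\ge0$ and all $x,x'$,
$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle-\tfrac\rho2|x'-x|^2.$$
- **A2.** $|F(x,z)|\le G$ and $\mathrm{Cov}_zF(x,z)\preceq\sigma^2I$, where $\sigma\le G$.

Hence $f$ is $G$-Lipschitz, and it is convex if $\rho=0$. Values of $f$ are unavailable. We count only queries to $F$.

### 2.2 Objective Functional and Standard Facts

Let $Q(p)=\mathrm{KL}(p\|p_*)$. Call $p$ *admissible* if $Q(p)$ and all moments of $p$ are finite. We use four known facts.

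**(F1)** For finite measures of equal mass, $\mathrm{KL}(\mu\|\nu)=\sup_\phi\{\int\phi\,d\mu-\int(e^\phi-1)\,d\nu\}$ over bounded measurable $\phi$. For probability measures, the last integral may be replaced by $\log\int e^\phi d\nu$.

**(F2)** Between densities $\varrho,\nu$ with finite second moments, the optimal map $T$ is the gradient of a convex function. Its distributional derivative dominates its pointwise derivative $T'\succeq0$, and $\varrho=\nu(T)\det T'$ holds $\varrho$-a.e. [3].

**(F3)** Suppose $\partial_t\varrho+\nabla\cdot(\varrho\mathsf m)=0$ for a weakly continuous curve of probability measures, with $\mathsf m$ smooth and $\iint|\mathsf m|\varrho<\infty$. Then the flow of $\mathsf m$ exists for almost every initial point and has marginals $\varrho_t$ [4, Proposition 8.1.8].

**(F4)** Suppose $p_*$ satisfies the log-Sobolev inequality
$$Q(q)\le\tfrac C2\,\mathbb E_q|\nabla\log(q/p_*)|^2.\tag{1}$$
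Along the Langevin flow $q_t$ from an admissible $p$, the value $Q(q_t)$ decreases continuously to zero, and
$$W_2(p,q_t)\le\sqrt{2C}\big(\sqrt{Q(p)}-\sqrt{Q(q_t)}\big).$$
This is the estimate of Otto and Villani [5]. For semiconvex potentials, the flow and the energy identity used in its proof are in [4, Chapters 10–11].

## 3 Related Works

**For nonsmooth potentials,** the optimization approach of [1] builds on Durmus, Majewski and Miasojedow [6]. The best previous dimension-free rates use the proximal sampler [7, 8] with steps of size about $G^{-2}$. Gopi, Lee and Liu [9] obtain $\widetilde O(G^2/m)$ from component values. Chen, Chewi, Daskalakis and Rakhlin [10] use stochastic gradients. In our convex setting, their Theorem 3.4 gives total variation error $\sqrt\epsilon$ in $\widetilde O(G^2R^2/\epsilon)$ queries. Vence-Nogueira [11] obtains $O(1+G^2R^2/\epsilon)$ in KL from exact values. The $G^2C$ entry in the table combines such implementations with [8], and does not need weak convexity.

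**For smooth potentials,** dimension-free guarantees for underdamped Langevin appear in [12], and an accelerated high-accuracy sampler in [13]. Lu [14] proved accelerated entropy decay for the underdamped diffusion by differentiating the Wasserstein distance twice. Our Lemma 3 adapts his argument. See [15, 16] for entropy methods for piecewise deterministic samplers.

**For velocity jump processes,** subsampling appears in [17, 18], and the use of a Gaussian reference flow in [19]. Monmarché, Rousset and Zitt [20] introduced small jumps that preserve a Gibbs measure exactly. Theirs is the closest antecedent of our jump rule.

Our auxiliary coordinate draws on the classical epigraph lifting and resembles a thermostat [21]. Unbiased line integrals of gradients are used in [10]. Comparing a process with its time reversal is standard in statistical physics [22]. The noise lower bound follows the testing approach of [23].

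## 4 The Algorithm

One *sweep* takes a step size $\eta>0$ and tolerances $\kappa,\delta\in(0,1]$. For a large absolute constant $C_0$, set
$$L=\log\frac{2+G^2\eta/\kappa}{\delta},\qquad N=C_0\Big(G\sqrt{\eta L/\kappa}+\frac{\sigma^2\eta}{\kappa}+L\Big),$$
$$\tau=\sqrt\eta,\qquad h=\tau/N,\qquad K=10N,\qquad B=2G/\sqrt\kappa .$$
Let $[\cdot]_c$ denote projection onto $[-c,c]$. Define
$$\theta(y)=1+[y]_{1/2},\qquad \Psi(r)=\int_0^r[r'/K]_{1/10}\,dr',\qquad \widetilde F(x,z)=(F(x,z),-B)\in\mathbb R^{d+1}.$$
Write $\mathcal N$ for the standard Gaussian law on $\mathbb R^{d+1}$.

> **Algorithm 1: One sweep from $x_0$**
>
> Independently draw $V_0=(v_0,u_0)\sim\mathcal N$ and a scalar $r_0$ with density proportional to $e^{-\Psi}$.
>
> On $[0,\tau]$, follow $\dot x=v,\ \dot v=-\nabla g(x),\ \dot u=-B$, interrupted by two independent Poisson clocks.
>
> *At rate $1/\tau$*, redraw $V\sim\mathcal N$.
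>
> *At rate $2/h$*, do the following at the current time $t$.
>
> 1. Draw $t'$ uniformly from $[0,\tau]$. If $t'<t$, make a fresh query and put $\hat r=r_0+\tau\langle\widetilde F(x_{t'},z'),V_{t'}\rangle$. Otherwise put $\hat r=r_0$.
> 2. Make a fresh query and put $y=h\langle\widetilde F(x_t,z),V\rangle$.
> 3. With probability $\frac12(1+\Psi'(\hat r))\,\theta(y)$, draw $\omega\sim\mathrm{Exp}(1)$ and apply the *kick* $V\leftarrow V-h\omega\widetilde F(x_t,z)$.
>
> Return $x_\tau$.

A sweep makes at most $4N$ queries in expectation.

To motivate the design, ignore the clipping and $\Psi'$. The kicks then exert the mean force $-\mathbb E_z\widetilde F-h\,\mathbb E_z[\widetilde F\widetilde F^\top]V$. Noise therefore acts as friction of strength at most $h\sigma^2$, whatever its trace.

Without the extra velocity $u$, the mean subgradient would add friction of order $hG^2$ and prevent acceleration. With $u$, this friction acts only on changes in $f(x_t)-B\int_0^tu$. The factor $1+\Psi'(\hat r)$ attaches a weak spring to that quantity.

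## 5 Sampling in the Convex Case

### 5.1 Convergence Rate

**Theorem 1.** *Assume A0–A2 with $\rho=0$. Let $p_0$ be admissible, with $W_2(p_0,p_*)\le R$ and $Q(p_0)\le Q_0$, where $Q_0\ge1$. For $\epsilon\in(0,1]$, run $n=\lceil401\log(200Q_0/\epsilon)\rceil$ sweeps with*
$$\eta_k=\frac{R^2}{\epsilon}\Big(\frac{401}{400}\Big)^{k-n}\quad(0\le k<n),\qquad\kappa=\frac1n,\qquad\delta=\frac{\epsilon}{2000}.$$
*The output law satisfies $Q(p_n)\le\epsilon$. With $\ell=\log((2Q_0+GR)/\epsilon)$, the expected number of queries is*
$$O\Big(\Big(\frac{GR}{\sqrt\epsilon}+\frac{\sigma^2R^2}{\epsilon}\Big)\ell+\ell^2\Big).$$

The proof rests on the fact that a sweep behaves like an inexact proximal step for $Q$.

**Proposition 1.** *Assume A0–A2 and $\rho\eta\le\kappa/8$. A sweep maps an admissible law $p$ to an admissible law $p'$ with $Q(p')\le Q(p)+\delta$. For every $q$ with finite second moment and $Q(q)\le Q(p')$,*
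$$W_2^2(p',q)+\frac\eta2\big[Q(p')-Q(q)\big]\le(1+\kappa)W_2^2(p,q)+200\eta\big[Q(p)-Q(p')+\delta\big].\tag{2}$$

*Proof of Theorem 1.* Put $\eta_n=R^2/\epsilon$ and $\mathcal L_k=W_2^2(p_k,p_*)+200\eta_kQ(p_k)$. Since $200\eta_{k+1}=(200+\frac12)\eta_k$, inequality (2) with $q=p_*$ gives
$$\mathcal L_{k+1}\le(1+1/n)\mathcal L_k+200\eta_k\delta .$$
We have $\eta_0\le R^2/(200Q_0)$, so $\mathcal L_0\le2R^2$. Also $\sum_{k<n}\eta_k\le400\eta_n$. Therefore
$$Q(p_n)\le\frac{\mathcal L_n}{200\eta_n}\le e\Big(\frac\epsilon{100}+400\delta\Big)\le\epsilon .$$
Both $n$ and the values of $L$ are $O(\ell)$. Summing $4N$ over the geometric schedule gives the query count. ∎

### 5.2 Analysis of One Sweep

*Proof of Proposition 1.* We first lift the problem by one dimension. For $X=(x,s)\in\mathbb R^{d+1}$, define
$$r=f(x)-Bs,\qquad a=1+\Psi'(r),$$
$$\mathcal U(X)=f(x)+g(x)+\Psi(r)=g(x)+Bs+r+\Psi(r).$$
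The lift $\widetilde q$ of a law $q$ is the law of $X$ when $x\sim q$ and $r$ is independent with density proportional to $e^{-\Psi}$. Then $\widetilde p_*\propto e^{-\mathcal U}$ and $\mathrm{KL}(\widetilde q\|\widetilde p_*)=Q(q)$. Coupling with a common $r$ gives
$$W_2^2(\widetilde p,\widetilde q)\le(1+G^2/B^2)W_2^2(p,q)=(1+\kappa/4)W_2^2(p,q).\tag{3}$$

Let $s_0=(f(x_0)-r_0)/B$ and $\dot s=u$. Then $X_t=(x_t,s_t)$ starts from $\widetilde p$ and has velocity $V_t$. All moments of $(X_t,V_t)$ are bounded on $[0,\tau]$, because the flow has linear growth, the rates are bounded and the jumps have light tails.

Put $y_t(z)=h\langle\widetilde F(x_t,z),V_t\rangle$. At any time when $f(x_t)$ is differentiable, A1 applied on both sides of $t$ shows that its derivative is $\langle\nabla f(x_t),v_t\rangle$. Hence
$$\dot r_t=h^{-1}\mathbb E_zy_t(z)\ \text{ a.e.},\qquad\mathbb E_{t',z'}\hat r=r_t.\tag{4}$$
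Given the past trajectory, kicks with mark $z$ occur with intensity $h^{-1}\lambda_t\theta(y_t(z))$ relative to the law of $z$, where
$$\lambda_t=1+\mathbb E_{t',z'}\Psi'(\hat r)\in[0.9,1.1].$$
For each fixed $z$, define the excess force
$$\Delta_t(X,z)=\mathbb E\big[\lambda_t\theta(y_t(z))\mid X_t=X\big]-a .$$
It satisfies $|\Delta_t|\le3/4$. Below, $\mathbb E\Delta_t^2$ averages over $X_t$ and an independent $z$.

To track the clipping, let $\mathrm{ex}(y)=(|y|-\frac12)_+$ and $\mathrm{ex}_K(r)=(|r|-K/10)_+$, and put
$$M=\frac1h\int_0^\tau\mathbb E_z\,\mathrm{ex}(y_t(z))\,dt,\qquad M_0=(|r_0|-K/20)_+ .$$
We have $|\hat r|\le|r_0|+K/20+N\,\mathrm{ex}(y_{t'}(z'))$. With (4) and Jensen's inequality, this gives the pathwise bounds
$$\mathrm{ex}_K(r_t)\le\mathbb E_{t',z'}\mathrm{ex}_K(\hat r)\le M_0+M.\tag{5}$$
For $|r|\ge K/20$ we have $\Psi(r)\ge K/800+(|r|-K/20)/20$. Since $\int e^{-\Psi}\ge1$, it follows that $\mathbb EM_0\le800e^{-N/80}$.

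Let $\alpha=h^2|\widetilde F|^2$, so that $0<\alpha\le\bar\alpha:=8/(C_0^2L)$. Because $C_0L\le N\le3C_0e^L$ and $L\ge\log2$, a large absolute $C_0$ ensures
$$\bar\alpha\le10^{-3},\qquad\delta_1:=Ne^{-1/(200\bar\alpha)}+\mathbb EM_0\le\frac\delta2,\qquad A:=\rho+\frac{\sigma^2}{4N}\le\frac{\kappa}{4\eta}.\tag{6}$$

Finally, split the relative entropy of $(X_t,V_t)$ with respect to $\widetilde p_*\otimes\mathcal N$ as $H=H_X+H_V$, where
$$H_X(t)=\mathrm{KL}(\mathrm{law}\,X_t\,\|\,\widetilde p_*),\qquad H_V(t)=\mathbb E\,\mathrm{KL}(\mathrm{law}(V_t\mid X_t)\,\|\,\mathcal N).$$
Then $H(0)=Q(p)$ and $H(\tau)\ge Q(p')$.

The first lemma shows that the decrease of entropy pays for both the excess force and the clipping.

**Lemma 1 (Entropy).** *Let*
$$\mathcal D=\frac1\tau\int_0^\tau H_V\,dt+\frac{\mathbb EM}{10}+\frac1{10h}\int_0^\tau\mathbb E\Delta_t^2\,dt .$$
*Then $H(\tau)+\mathcal D\le H(0)+\delta_1$. Moreover, $H(\tau)\le H(t)+\mathcal D+\delta_1$ for every $t\le\tau$.*

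The second plays the role of the subgradient inequality. It is where the noise enters through $\sigma$ alone.

**Lemma 2 (Mean force).** *Let $\bar b_t(X)=-(\nabla g(x),B)-\mathbb E_z[(a+\Delta_t)\widetilde F]$. For all $X,X'$,*
$$\langle X-X',\bar b_t(X)\rangle+\mathcal U(X)-\mathcal U(X')\le A|X-X'|^2+6N\,\mathbb E_z\Delta_t(X,z)^2+\mathrm{ex}_K(r)+\mathrm{ex}_K(r').$$

The third converts this into a second order inequality for the distance to $\widetilde q$.

**Lemma 3 (Distance).** *Let $w(t)=\frac12W_2^2(\mathrm{law}\,X_t,\widetilde q)$. In the sense of distributions on $(0,\tau)$,*
$$w''+w'/\tau\le2Aw+Q(q)-H_X+2H_V+6N\,\mathbb E\Delta_t^2+\mathbb EM+2\mathbb EM_0 .$$

We now combine the lemmas. Put $J=Q(p)-Q(p')+\delta$. Lemma 1 gives $\mathcal D+\delta_1\le J$, which proves the first claim of the proposition. It also gives $-H_X\le H_V-Q(p')+\mathcal D+\delta_1$. Lemma 3 therefore becomes
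$$w''+w'/\tau\le2Aw-[Q(p')-Q(q)]+\mathcal E(t),\tag{7}$$
where $\mathcal E\ge0$ and $\int_0^\tau\mathcal E\le\tau(61\mathcal D+3\delta_1)\le61\tau J$.

The function $w$ is Lipschitz, and (7) implies that $w'$ has a right limit at zero. Couple $Y\sim\widetilde q$ optimally with $X_0$, independently of $V_0$. Since $V_0$ is centered,
$$w(t)\le\tfrac12\mathbb E|X_t-Y|^2=w(0)+o(t).$$
Thus $w'(0+)\le0$.

Integrating (7) twice bounds $w(t)-w(0)$ by the integral of its right side against the kernel $\tau(1-e^{-(t-t')/\tau})$, for $0\le t'\le t$. This kernel is at most $\tau$. Its integral is at most $\eta/e$, with equality at $t=\tau$. Using $Q(q)\le Q(p')$, we obtain successively
$$\sup_t w(t)\le\frac{w(0)+61\eta J}{1-A\eta},\qquad w(\tau)+\frac\eta e\big[Q(p')-Q(q)\big]\le\frac{w(0)+61\eta J}{1-A\eta}.$$
Projection onto $x$ gives $W_2^2(p',q)\le2w(\tau)$. Now (2) follows from (3), (6) and $(1+\kappa/4)/(1-\kappa/4)\le1+\kappa$. ∎

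## 6 Sampling in the Weakly Convex Case

The freedom to choose $q$ in (2) lets us dispense with log-concavity.

**Theorem 2.** *Assume A0–A2 and the log-Sobolev inequality (1). Let $p_0$ be admissible with $Q(p_0)\le Q_0$, where $Q_0\ge1$. For $\epsilon\in(0,1]$, put*
$$\Gamma=1+\rho C,\qquad\ell=\log\frac{2Q_0+G^2C+\rho C}{\epsilon}.$$
*Repeated sweeps reach $Q\le\epsilon$ with an expected number of queries*
$$O\Big(\big(G\sqrt{C\Gamma\ell}+\sigma^2C+\Gamma\ell\big)\,\ell\Big).$$

*Proof.* Take $\kappa=1$, $\eta=\min\{C,1/(8\rho)\}$ and $c=\eta/(16C)$. Inequality (2) implies
$$Q(p')-Q(q)\le\frac4\eta W_2^2(p,q)+400\big[Q(p)-Q(p')+\delta\big].$$
This also holds when $Q(q)>Q(p')$, since the right side is nonnegative.

By (F4), choose $q$ with $Q(q)=(1-c)^2Q(p)$ and $W_2^2(p,q)\le2Cc^2Q(p)$. Since $(1-c)^2+c/2\le1-c$, we get
$$Q(p')\le(1-c/401)\,Q(p)+\delta .$$
With $\delta=c\epsilon/802$, it suffices to run $O(\Gamma\ell)$ sweeps. Each costs $O(G\sqrt{C\ell/\Gamma}+\sigma^2C/\Gamma+\ell)$ queries. ∎

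**Corollary 1.** *If $f$ is convex and $g$ is $m$-strongly convex, initialization from the prior gives $Q\le\epsilon$ in*
$$O\big((G\sqrt{\ell/m}+\sigma^2/m+\ell)\,\ell\big)$$
*expected queries, where $\ell=\log((2+G^2/m)/\epsilon)$.*

*Proof.* The Bakry–Émery criterion gives (1) with $C=1/m$. Applying (1) to the prior gives $Q(p_0)\le G^2/(2m)$. ∎

**Ridge separable case.** Let $f(x)=\sum_{i=1}^n\varphi_i(\langle x,z_i\rangle)$ with convex $1$-Lipschitz losses, such as the hinge, quantile or logistic loss. Suppose $|z_i|\le1$ and $\frac1n\sum_i z_iz_i^\top\preceq I/k$. Sampling one data point gives $G=n$ and $\sigma^2=n^2/k$. The bound $O(n^2/(m\epsilon))$ of [1] becomes $\widetilde O(n/\sqrt m+n^2/(mk))$, which improves as the data spread over more directions.

## 7 Lower Bounds

**Theorem 3.** *Let $0<\epsilon\le1/16$ and $32\epsilon/R\le\sigma\le G$. Consider instances satisfying A0–A2 with a known Gaussian prior $p_0$, linear $f$, $W_2(p_0,p_*)\le R$ and $Q(p_0)\le1$. Any algorithm that achieves $Q\le\epsilon$ on all of them makes, on some instance, at least*
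$$c\Big(\frac{GR}{\sqrt{\epsilon\log(GR/\epsilon)}}+\frac{\sigma^2R^2}{\epsilon}\Big)-1$$
*queries in expectation, where $c>0$ is absolute.*

*Proof.* Put $t=4\sqrt\epsilon$, $v=R/t$ and $\mu=t/v=16\epsilon/R\le\sigma/2$. Take $p_0=N(0,v^2I)$ and $f(x)=\mu\langle\mathsf n,x\rangle$ for a unit vector $\mathsf n$. Then $p_*=N(-R\mathsf n,v^2I)$, so $W_2(p_0,p_*)=R$ and $Q(p_0)=t^2/2$. Let $T$ be the number of queries.

*The noise term.* Let $d=1$ and $\mathsf n=\pm1$, and let the oracle take values $\pm\sigma$ with mean $\mu\mathsf n$. The two targets differ in total variation by at least $0.68t$. By Pinsker's inequality, the two output laws differ by at least $0.68t-\sqrt{2\epsilon}\ge\sqrt\epsilon$, so their KL divergence is at least $2\epsilon$. Each query contributes at most $4\mu^2/\sigma^2$ to the divergence between transcripts. The chain rule gives $\mathbb ET\ge\sigma^2R^2/(512\epsilon)$.

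*The Lipschitz term.* Let $d=\lfloor G^2/\mu^2\rfloor\ge4$ and $\mathsf n=\mathsf s/\sqrt d$, with $\mathsf s$ uniform on $\{\pm1\}^d$. The oracle returns $\mu\sqrt d\,\mathsf s_ie_i$ for a uniform index $i$. Its norm is at most $G$, and its covariance is at most $\mu^2I$.

Under $p_*$, the statistic $-\langle\mathsf n,x\rangle/v$ has law $N(t,1)$. By (F1), its mean under the output law is at least $t-\sqrt{2\epsilon}\ge t/2$. Unrevealed signs remain uniform given the output and the transcript, so they contribute zero on average. Hence, for every $b>0$,
$$\frac{t\sqrt d}2\le\mathbb E\sum_{i\text{ revealed}}\frac{|x_i|}v\le b\,\mathbb ET+\mathbb E\phi(x),\qquad\phi(x)=\sum_i\Big(\frac{|x_i|}v-b\Big)_+ .$$
Choose $b\ge2$ to be a large absolute multiple of $\sqrt{\log d}$. Gaussian tails give $\log\mathbb E_{p_*}e^\phi\le1$, so (F1) gives $\mathbb E\phi(x)\le2$. Since $t\sqrt d\ge GR/(8\sqrt\epsilon)$, we conclude that $\mathbb ET\ge GR/(16b\sqrt\epsilon)-1$.

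The larger of the two bounds proves the theorem. ∎

Taking $\epsilon=1/16$ and $R=m^{-1/2}$ in this construction shows that Corollary 1 is also optimal up to logarithms when $\sigma\ge2\sqrt m$.

## 8 Proofs of the Supporting Lemmas

### 8.1 Proof of Lemma 1

**Comparison with a backward process.** Fix $t_0<\tau$ with $H(t_0)<\infty$. Let $e^{-\mathcal H}$ be the density of $\widetilde p_*\otimes\mathcal N$, so that $\mathcal H=\mathcal U+|V|^2/2$ up to a constant. Fix bounded measurable functions $\phi(X,V)$ and $\phi_t(X,V)$. For each $(t,X,z)$, define
$$\mu=\frac{\Delta_t(X,z)}5,\qquad\bar\chi(y)=\frac1{50}\min\Big\{1,e^{-(1/2-|y|)/(50\alpha)}\Big\},\qquad\chi(y)=\mathrm{sign}(y)\,\bar\chi(y),$$
$$k(\omega\mid y')=\theta(y'+\alpha\omega)\exp\Big(-\int_0^\omega\theta(y'+\alpha\omega')\,d\omega'\Big).$$
Since $\theta\ge1/2$, the function $k(\cdot\mid y')$ is a probability density on $(0,\infty)$.

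Start a process at time $\tau$ from the finite measure $e^{\phi-\mathcal H}$, and run the deterministic flow backward. From the state $(X,V')$ it makes two kinds of jumps.

- With mark $z$ and $y'=h\langle\widetilde F,V'\rangle$, it jumps at rate $h^{-1}ae^{\mu+\chi(y')}$ to $V'+h\omega\widetilde F$, where $\omega\sim k(\cdot\mid y')$.
- It jumps to a new velocity $V$ with intensity $\tau^{-1}e^{\phi_t(X,V)}\mathcal N(dV)$.

Fix the times and types of the jumps and the marks $(z,\omega)$ of the kicks. A path on $[t_0,\tau]$ is determined by its initial state and the velocities just after refreshes. It is also determined by its final state and the velocities just before refreshes. The change between these descriptions is a composition of Hamiltonian flows, shears $V\mapsto V-h\omega\widetilde F(x,z)$ and coordinate swaps. It therefore preserves Lebesgue measure.

Let $\Lambda$ be the backward path density divided by the product of two forward factors: the density of $(X_{t_0},V_{t_0})$, and the likelihood of the later jumps given the whole history up to $t_0$. Integrating over the jumps first gives $\mathbb E\Lambda\le\int e^{\phi-\mathcal H}$. This step does not require the forward process to be Markov. By Jensen's inequality,
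$$\mathbb E\log\Lambda\le\log\int e^{\phi-\mathcal H}.$$

We compute the left side by replacing sums over jumps with their compensators. All terms are integrable by the moment bounds. The energy changes as follows.

- Between jumps, $\dot{\mathcal H}=a\dot r=h^{-1}a\,\mathbb E_zy$, by (4).
- A kick changes $y$ to $y-\alpha\omega$ and changes $\mathcal H$ by $-\omega y+\alpha\omega^2/2$, which has mean $-y+\alpha$.
- At a refresh, the change in $\mathcal H$ cancels the Gaussian factors of the two intensities.

Refreshes thus contribute $\tau^{-1}\int\mathbb E[\phi_t-\int(e^{\phi_t}-1)\,d\mathcal N]\,dt$ to $\mathbb E\log\Lambda$. Taking suprema over $\phi$ and $\phi_t$ by (F1), we obtain
$$H(\tau)+\frac1\tau\int_{t_0}^\tau H_V\,dt\le H(t_0)+\frac1h\int_{t_0}^\tau\mathbb E\mathcal R\,dt.\tag{8}$$
Here, with $y=y_t(z)$, $\theta=\theta(y)$, $\lambda=\lambda_t$ and $\omega\sim\mathrm{Exp}(1)$,
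$$\mathcal R=ay+\lambda\theta(\alpha-y)+\lambda\theta\,\mathbb E_\omega\log\frac{\lambda\theta e^{-\omega}}{ae^{\mu+\chi(y-\alpha\omega)}k(\omega\mid y-\alpha\omega)}+ae^{\mu+\chi(y)}-\lambda\theta .$$

**Bounding $\mathcal R$.** The definition of $k$ gives
$$\mathbb E_\omega\log\frac{\theta e^{-\omega}}{k(\omega\mid y-\alpha\omega)}=-1+\mathbb E_\omega\theta(y-\alpha\omega).$$
Put $\zeta=\mathbb E_\omega\theta(y-\alpha\omega)-\theta+\alpha$ and $\beta=\lambda-a$. Rearranging,
$$\begin{aligned}\mathcal R={}&(a-\lambda\theta)\big(y-[y]_{1/2}\big)+\theta\Big(\lambda\log\frac\lambda a-\lambda+a\Big)+\lambda\theta\zeta\\&+a\big(e^{\mu+\chi(y)}-1\big)-\lambda\theta\big(\mu+\mathbb E_\omega\chi(y-\alpha\omega)\big).\end{aligned}$$
Since $a,\lambda\in[0.9,1.1]$, the first term is at most $-\mathrm{ex}(y)/4$ and the second is at most $2\beta^2$. For the remaining terms we use $\lambda\theta\le2$ and four estimates:
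$$\zeta=\alpha\int_0^\infty e^{-\omega}\mathbf 1\{|y-\alpha\omega|>\tfrac12\}\,d\omega\le50\alpha\bar\chi(y)\le\frac{\bar\chi(y)}{20},$$
$$\mathbb E_\omega|\chi(y)-\chi(y-\alpha\omega)|\le\frac{\bar\chi(y)}{49}+2\bar\chi(0),$$
$$a(e^{\mu+\chi}-1)\le a(\mu+\chi)+2.2\mu^2+2.2\chi^2,$$
$$-(\lambda\theta-a)\chi\le-0.9\,|\theta-1|\,\bar\chi+\beta^2+\chi^2 .$$
The second holds because $\log\bar\chi$ is $(50\alpha)^{-1}$-Lipschitz and $\mathbb Ee^{\omega/50}-1=1/49$. The third uses $|\mu+\chi|\le1$. The fourth uses $\lambda\theta-a=a(\theta-1)+\beta\theta$.

With $\bar\chi\le1/50$, these give
$$\mathcal R\le-\tfrac14\mathrm{ex}(y)-(\lambda\theta-a)\mu+2.2\mu^2+3\beta^2+\big(0.21-0.9|\theta-1|\big)\bar\chi(y)+4\bar\chi(0).$$
The coefficient of $\bar\chi(y)$ is negative for $|y|\ge1/4$. Hence the last two terms sum to at most $e^{-1/(200\bar\alpha)}$. Given $(X_t,z)$, the mean of $\lambda\theta-a$ is $\Delta_t=5\mu$. Also $3\beta^2\le|\beta|$. Therefore
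$$\mathbb E\mathcal R\le-\tfrac14\mathbb E\,\mathrm{ex}(y_t)-\tfrac1{10}\mathbb E\Delta_t^2+\mathbb E|\beta|+e^{-1/(200\bar\alpha)}.\tag{9}$$

**The estimation error $\beta$.** The number $\lambda-1=\mathbb E_{t',z'}[\hat r/K]_{1/10}$ lies in $[-0.1,0.1]$. By (4), $a-1$ is the projection of $\mathbb E_{t',z'}\hat r/K$ onto that interval. Thus (5) gives
$$|\beta|\le\frac{\mathbb E_{t',z'}\mathrm{ex}_K(\hat r)}K\le\frac{M_0+M}K,\qquad\frac1h\int_0^\tau\mathbb E|\beta|\,dt\le\frac{\mathbb EM_0+\mathbb EM}{10}.$$
Insert this and (9) into (8). For $t_0=0$, the term $-\mathbb EM/4$ absorbs $\mathbb EM/10$ and leaves at least another $\mathbb EM/10$, which proves the first claim. For general $t_0$, dropping the negative terms proves the second. That claim is trivial if $H(t_0)=\infty$. ∎

### 8.2 Proof of Lemma 2

Write $\xi=X-X'$, $\bar\Delta=\mathbb E_z\Delta_t$ and $\|\Delta\|^2=\mathbb E_z\Delta_t^2$. Then
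$$\mathbb E_z\big[(a+\Delta_t)\langle\widetilde F,\xi\rangle\big]=(a+\bar\Delta)\langle\mathbb E_z\widetilde F,\xi\rangle+\mathbb E_z\big[\Delta_t\langle F-\nabla f(x),x-x'\rangle\big].$$
By A2 and Cauchy–Schwarz, the last term has absolute value at most
$$\sigma|\xi|\,\|\Delta\|\le\frac{\sigma^2}{4N}|\xi|^2+N\|\Delta\|^2 .$$
By A1, $\langle\mathbb E_z\widetilde F,\xi\rangle\ge r-r'-\frac\rho2|\xi|^2$. We may multiply this by $a+\bar\Delta$, which is an average of values of $\lambda\theta$ and so lies in $[0,2]$. Using also the convexity of $g$, the left side of the lemma is at most
$$A|\xi|^2+N\|\Delta\|^2+\big[\Psi(r)-\Psi(r')-\Psi'(r)(r-r')\big]-\bar\Delta(r-r').$$
Let $\psi=|\Psi'(r)-\Psi'(r')|$. Since $\Psi$ is convex and $K^{-1}$-smooth, the bracket is at most $-K\psi^2/2$. Moreover,
$$|r-r'|\le K\psi+\mathrm{ex}_K(r)+\mathrm{ex}_K(r').$$
The claim follows from $|\bar\Delta|\le1$ and $K|\bar\Delta|\psi-K\psi^2/2\le5N\|\Delta\|^2$. ∎

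### 8.3 Proof of Lemma 3

Let $b_t=-(\nabla g(x_t),B)-\mathbb E_z[\lambda_t\theta(y_t(z))\widetilde F]$. Then $V_t-\int_0^t(b-V/\tau)$ is a martingale, and $\mathbb E[b_t\mid X_t]=\bar b_t(X_t)$.

**Smoothing.** Work on a compact subinterval of $(0,\tau)$. Let $\Theta$ have a smooth density supported in $[-1,1]$ and let $Z\sim\mathcal N$, independent of each other and of the process. For small $\gamma>0$, put $\hat t=t+\gamma\Theta$ and
$$\hat X=X_{\hat t}+\gamma Z,\qquad\hat V=V_{\hat t},\qquad\hat b=b_{\hat t}.$$
Define $\hat w,\hat H_X,\hat H_V$ from these variables as before. Let $\varrho_t$ be the density of $\hat X$, and let $\mathsf m_t,\mathsf C_t$ be the conditional mean and covariance of $\hat V$ given $\hat X$. They are smooth in time and space, and $\varrho_t>0$.

The relation $\dot X=V$ and the martingale property give $\partial_t\varrho+\nabla\cdot(\varrho\mathsf m)=0$ and
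$$\mathsf a:=\partial_t\mathsf m+(\mathsf m\cdot\nabla)\mathsf m=\mathbb E[\hat b\mid\hat X]-\frac{\mathsf m}\tau-\frac{\nabla\cdot(\varrho\mathsf C)}\varrho .$$
The last fraction equals $-\gamma^{-1}\mathbb E[(\hat V-\mathsf m)\langle\hat V-\mathsf m,Z\rangle\mid\hat X]$. Hence $\mathsf a$ is bounded in $L^2(\varrho_t)$ for fixed $\gamma$. By (F3), there is a process $\Xi_t\sim\varrho_t$ with $\dot\Xi=\mathsf m(\Xi)$ and $\ddot\Xi=\mathsf a(\Xi)$.

**Two derivatives.** Let $T=T_t$ be the optimal map from $\varrho_t$ to $\widetilde q$. For all $t'$,
$$\hat w(t')\le\tfrac12\mathbb E|\Xi_{t'}-T_t(\Xi_t)|^2,$$
with equality at $t'=t$. The first and second difference quotients of $\Xi$ converge in $L^2(dt\otimes\mathbb P)$. Taking first and central second differences therefore gives
$$\hat w'=\mathbb E\langle\hat X-T\hat X,\mathsf m\rangle,\qquad\hat w''\le\mathbb E|\mathsf m|^2+\mathbb E\langle\hat X-T\hat X,\mathsf a\rangle,$$
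the latter in the sense of distributions.

By (F2) and $\mathsf C\succeq0$, integration by parts gives
$$-\int\langle X-TX,\nabla\cdot(\varrho\mathsf C)\rangle\,dX\le\mathbb E\big[\operatorname{tr}\mathsf C-\operatorname{tr}(\mathsf CT')\big].$$
To justify this, insert smooth cutoffs. Their gradient terms vanish because $\mathbb E[|\hat X-T\hat X|\,\|\mathsf C\|]<\infty$.

Next we use three relations:
$$\operatorname{tr}(\mathsf CT')\ge d+1+\log\det\mathsf C+\log\det T',$$
$$\mathbb E\big[|\mathsf m|^2+\operatorname{tr}\mathsf C-(d+1)-\log\det\mathsf C\big]\le2\hat H_V,$$
$$\mathbb E\log\det T'=\hat H_X-Q(q)-\mathbb E\big[\mathcal U(\hat X)-\mathcal U(T\hat X)\big].$$
The first is $u\ge1+\log u$ applied to eigenvalues. The second holds because Gaussians maximize entropy at a given covariance. The third is (F2). With $Y=T\hat X\sim\widetilde q$, they yield
$$\hat w''+\hat w'/\tau\le\mathbb E\big[\langle\hat X-Y,\hat b\rangle+\mathcal U(\hat X)-\mathcal U(Y)\big]+Q(q)-\hat H_X+2\hat H_V.\tag{10}$$

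**Removing the smoothing.** The local Lipschitz constant of $\mathcal U$ grows at most linearly. Keeping $Y$ fixed, we may thus replace $\hat X$ by $X_{\hat t}$ in the expectation in (10), with error $O(\gamma)$. Since $Y$ is a function of $(X_{\hat t},Z)$, we may also replace $\hat b$ by $\bar b_{\hat t}(X_{\hat t})$.

The $r$-coordinate of $Y$ has the law of $r_0$. Lemma 2 and (5) therefore bound that expectation by
$$2A\hat w+6N\,\mathbb E\Delta_{\hat t}^2+\mathbb EM+2\mathbb EM_0+O(\gamma).$$

Now let $\gamma\to0$. Then $\hat w\to w$ uniformly. Convexity of KL gives $\hat H_V(t)\le\mathbb E_\Theta H_V(\hat t)$, and the right side converges in $L^1$ to $H_V$, which is integrable by Lemma 1. Likewise $\mathbb E\Delta_{\hat t}^2\to\mathbb E\Delta_t^2$ in $L^1$. Lower semicontinuity gives $\liminf\hat H_X\ge H_X$. Testing (10) against a nonnegative smooth function and applying Fatou's lemma completes the proof. ∎

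## 9 Conclusion

A Wasserstein proximal step of size $\eta$, in the sense of (2), can be carried out with $\widetilde O(1+G\sqrt\eta+\sigma^2\eta)$ stochastic subgradients. This determines the dimension-free complexity of nonsmooth log-concave sampling jointly in $G,\sigma,R$ and $\epsilon$, up to logarithms, for $\sigma\ge32\epsilon/R$. It also shows that the acceleration sought in [1] is available for Lipschitz likelihoods, where it has no counterpart in optimization.

We do not prove optimality below that noise level, nor of the dependence on $\rho$ in Theorem 2. Our constants are large, and for a general prior the cost of integrating its flow must be counted separately.

## References

1. Y. Freund, Y.-A. Ma, T. Zhang. When is the convergence time of Langevin algorithms dimension independent? A composite optimization viewpoint. *JMLR*, 2022.
2. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
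3. R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
4. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
5. F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
6. A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 2019.
7. Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
8. Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
9. S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.
10. F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
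11. R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.
12. S. Zhang, Q. Di, X. Li, Q. Gu. Dimension-independent convergence of underdamped Langevin Monte Carlo in KL divergence. arXiv:2603.02429.
13. F. Chen, S. Chewi, J. Lu, M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
14. J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
15. P. Monmarché, L. Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086.
16. J. Lu, Y. Luo. Entropy hypocoercivity and query complexity for the bouncy particle sampler. arXiv:2610.25354.
17. J. Bierkens, P. Fearnhead, G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 2019.
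18. A. Pakman, D. Gilboa, D. Carlson, L. Paninski. Stochastic bouncy particle sampler. *ICML*, 2017.
19. J. Bierkens, S. Grazzi, K. Kamatani, G. Roberts. The Boomerang sampler. *ICML*, 2020.
20. P. Monmarché, M. Rousset, P.-A. Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. arXiv:2008.09360.
21. N. Ding, Y. Fang, R. Babbush, C. Chen, R. Skeel, H. Neven. Bayesian sampling using stochastic gradient thermostats. *NeurIPS*, 2014.
22. G. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Phys. Rev. E*, 1999.
23. N. Chatterji, P. Bartlett, P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. arXiv:2002.00291.
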